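# Minimax Rates in Empirical Scalar Quantizer Design for Log-Concave Sources

Claude

*Autonomous unpublished manuscript*

**Abstract**

An $N$-level scalar quantizer is to be designed from $n$ independent samples of an unknown log-concave density. We determine the minimax expected distortion redundancy, relative to the optimal mean-squared error, up to absolute constant factors for every $N\ge2$ and every $n$ above an absolute constant. Its order is $n^{-1/3}$ if $n\le N^3$, and $(N^2/n)\log(en/N^3)+Nn^{-3/4}$ if $n\ge N^3$. In particular, $O(\epsilon^{-3})$ samples bring the expected distortion within a factor $1+\epsilon$ of the optimum, however many levels are used. For fixed $N$ the minimax rate is $n^{-3/4}$, and empirically optimal quantizers attain it. Their individual rate on a log-concave source is $O(1/n)$, unless the log-density is finite and affine on every optimal cell, in which case it is exactly $n^{-3/4}$. The proofs rest on a quantitative form of the uniqueness theorem for Lloyd–Max quantizers.

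**Index Terms**

companding, empirical design, individual convergence rate, log-concave densities, minimax redundancy, scalar quantization

## I. Introduction

A quantizer for an unknown source has to be designed from training data, and the designer needs to know how much data is enough. A useful answer must say how the loss depends on both the sample size $n$ and the number of levels $N$. It should not involve constants that can be evaluated only when the source is known.

For arbitrary bounded sources such an answer is available. The expected distortion of an empirically optimal quantizer exceeds the optimum by $O(1/\sqrt n)$ [14], and Bartlett, Linder, and Lugosi [5] showed that no design does better in the minimax sense. Antos [2] extended the lower bound to uniformly bounded continuous densities. The dependence on $N$ and on the dimension was determined recently in [22].

Antos, Györfi, and György [3] showed that a fixed source can behave much better. Their main example among continuous sources is the scalar log-concave family, which contains the Gaussian, Laplacian, and uniform models of source coding. For strictly log-concave densities with bounded support they proved the rate $O(\log n/n)$. Levrard [11] removed the logarithm under the same type of Hessian condition, and gave explicit bounds under margin conditions in [12]. These bounds contain quantities, such as the curvature of the distortion at its minimum, that depend on the source and on $N$. They leave open how many samples log-concavity alone requires.

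Little is known about this question. The best bound uniform in the source and in $N$ that we can extract from the literature combines the Wasserstein argument of Pollard [18] (see also [15]) with an estimate of Bobkov and Ledoux [6]. It bounds the relative redundancy by a constant times $N\sqrt{\log n/n}+N^2\log n/n$. In the other direction, Serinko and Babu [19] found that for the Laplacian density and $N=2$ the empirical code points converge only at the rate $n^{-1/4}$. This concerns one design on one source, and gives no minimax bound.

In this paper we determine the minimax relative redundancy over all scalar log-concave sources, up to absolute constants, for all $N\ge2$ and all $n$ above an absolute constant (Theorem 1). As long as $n\le N^3$, its order is $n^{-1/3}$ and does not depend on $N$. For large $n$ its order is $Nn^{-3/4}$, and a third regime lies between these two. The main tool is Theorem 2, a stability version of the uniqueness theorem of Fleischer [7] and Trushkin [20]. Theorem 3 shows that empirically optimal quantizers are minimax rate optimal for fixed $N$, and identifies the log-concave sources on which their individual rate is $O(1/n)$.

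Thus, on the class for which [3] established fast individual rates, the minimax exponent is neither $1$ nor $1/2$ but $3/4$. The restriction to scalar sources is necessary: in higher dimensions log-concavity does not improve the exponent $1/2$ (Remark 2).

## II. Empirical scalar quantizer design

Throughout, $N\ge2$. It suffices to consider nearest neighbor quantizers, which we identify with their *codebooks* $y=(y_1<\dots<y_N)$. Put $y_0=-\infty$ and $y_{N+1}=\infty$. The *gaps* of $y$ are the intervals $I_i=(y_i,y_{i+1})$, $0\le i\le N$, with lengths $h_i$. The *thresholds* are $t_i=(y_i+y_{i+1})/2$, and the *cells* are $S_i=S_i(y)=(t_{i-1},t_i]$. Let
$$d_y(x)=\min_{1\le i\le N}|x-y_i|,\qquad \ell_y=d_y^2 .$$

The source has distribution $\mu$, distribution function $F$, and a *log-concave* density $f=e^{-\psi}$, where $\psi:\mathbb R\to(-\infty,\infty]$ is convex. The distortion of $y$ is $D(y)=\int\ell_y\,d\mu$. There is a unique optimal codebook $y^*$. Its cells have positive probability, and each $y_i^*$ is the centroid of its cell [7], [20], [8, Sections 4–5]. Starred symbols refer to $y^*$, and we write
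$$D^*=D(y^*),\qquad \Delta(y)=D(y)-D^*,\qquad g_y=\ell_y-\ell_{y^*},\qquad u_i=y_i-y_i^* .$$

A *design* maps independent samples $X_1,\dots,X_n$ from $\mu$ to a quantizer $Q_n$. An *empirically optimal* quantizer $Q_n^*$ minimizes $\int\ell_y\,d\mu_n$, where $\mu_n$ is the empirical distribution. We study the *minimax relative redundancy*
$$R(N,n)=\inf_{Q_n}\ \sup_{f\text{ log-concave}}\ \frac{\mathbf ED(Q_n)-D^*}{D^*}. \tag{1}$$
Nothing is assumed about the location, scale, or support of $f$. By Lemma 2 below, $D^*$ is within absolute constant factors of $\mathbf{Var}(X_1)/N^2$, so (1) also describes the absolute redundancy per unit variance.

High-resolution theory [17] suggests placing the code points with density proportional to $\lambda=f^{1/3}$. Let $\Lambda$ be the measure with density $\lambda$, and put
$$A=\Lambda(\mathbb R),\qquad m_i=\Lambda(I_i),\qquad \bar m=\frac A{N+1},\qquad \langle i\rangle=\max\{1,\min(i,N-i)\}.$$
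We call $y$ *$K$-balanced* if $\bar m/K\le m_i\le K\bar m$ for $0\le i\le N$. We call it *$K$-regular* if
$$|\log(m_i/\bar m)|\le K\langle i\rangle^{-3/4},\qquad 0\le i\le N. \tag{2}$$
A $K$-regular codebook is $e^K$-balanced. Both notions make sense with any other point density in place of $\lambda$.

We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ for $a\lesssim b\lesssim a$. Unless stated otherwise, the positive constants $c,C$ are absolute, except that they may depend on $K$ in statements about $K$-balanced or $K$-regular codebooks.

We also use Le Cam's two-point bound [21, Chapter 2]. Suppose that $n\int(\sqrt{f_+}-\sqrt{f_-})^2\le1/4$, and that the redundancies of every codebook under $f_+$ and $f_-$ add up to at least $\gamma$. Then every design has expected redundancy at least $\gamma/4$ under one of the two densities.

## III. Rate of convergence

Our main result is the following.

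**Theorem 1:** There is an absolute constant $n_0$ such that for all $N\ge2$ and $n\ge n_0$,
$$R(N,n)\asymp\begin{cases}n^{-1/3},& n\le N^3,\\[4pt] \dfrac{N^2}{n}\log\dfrac{en}{N^3}+\dfrac{N}{n^{3/4}},& n\ge N^3.\end{cases} \tag{3}$$

Each term has its own cause. The first comes from the tail beyond the largest sample, which may deserve a fraction $n^{-1/3}$ of the code points or none at all. The second comes from ripples in the density whose period equals the local cell width. The third comes from nearly Laplacian sources, for which shifting the whole codebook by a small $\tau$ costs only about $|\tau|^3/N$.

For $n\le N^3$ the rate is attained by a compander built from a histogram. For $n\ge N^3$ it is attained by minimizing the training distortion over the codebooks that are regular for such a compander. We have not tried to make the constants small. Inverting (3) gives the required amount of training data.

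**Corollary 1:** For $0<\epsilon\le1$, the least $n\ge n_0$ with $R(N,n)\le\epsilon$ has order $\epsilon^{-3}$ if $\epsilon\ge1/N$, and order
$$\frac{N^2}{\epsilon}\log\frac{e}{N\epsilon}+\Big(\frac N\epsilon\Big)^{4/3}\qquad\text{if }\epsilon\le 1/N.$$

*Remark 1:* The value of (1) is unchanged if the supremum is restricted to strictly log-concave densities with bounded support, as in [3, Corollary 2]. To see this, approximate $f$ by densities proportional to $f(x)e^{-x^2/k}I_{\{|x|\le k\}}$ and apply Fatou's lemma to $\mathbf ED(Q_n)$.

*Remark 2:* In dimension $d\ge2$, the analogue of (1) is at least $c(N,d)/\sqrt n$. Indeed, by rotation the standard Gaussian density $f$ has two different optimal codebooks $y,y'$. Choose a smooth compactly supported $\varphi$ with $\int\varphi f=0$ and $\int(\ell_y-\ell_{y'})\varphi f<0$. For small $\epsilon$, the densities $f_\pm=f(1\pm\epsilon\varphi/\sqrt n)$ are log-concave. Using $y$ for $f_+$ and $y'$ for $f_-$ shows that their optimal distortions add up to at most $2D^*-c(N,d)/\sqrt n$. The two distortions of any single codebook add up to at least $2D^*$, so the two-point bound applies.

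The next theorem says how fast the distortion grows away from $y^*$, uniformly in the source. Put $i_0=\lceil N/2\rceil$.

**Theorem 2:** Let $f$ be log-concave with variance one, and let $y$ be $K$-balanced. Then
$$\Delta(y)\gtrsim\frac1{N^3}\sum_{i=1}^{N-1}\langle i\rangle^2(u_{i+1}-u_i)^2+V(u_{i_0}),\qquad V(\tau)=\min\Big\{\frac{|\tau|^3}{N},\frac{\tau^2}{N^2}\Big\}, \tag{4}$$
with a constant depending only on $K$.

Thus a rigid shift is the only direction in which the growth can fail to be quadratic. Finally, we return to empirically optimal quantizers.

**Theorem 3:** Let $f=e^{-\psi}$ be log-concave.

(a) For all $n\ge1$,
$$\frac{\mathbf ED(Q_n^*)-D^*}{D^*}\le\frac{CN}{n^{3/4}}+\frac{C(N)}n,$$
where $C$ is absolute and $C(N)$ depends only on $N$.

(b) Fix $f$ and $N$. If $\psi$ is finite and affine on every cell of $y^*$, then $\mathbf ED(Q_n^*)-D^*=\Theta(n^{-3/4})$. Otherwise $\mathbf ED(Q_n^*)-D^*=O(1/n)$.

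Piecewise affine log-densities are also the exceptional case in Kieffer's analysis of Lloyd's algorithm [9].

*Example 1:* For the Laplacian density and even $N$, symmetry and uniqueness make the origin a threshold. The individual rate is therefore $n^{-3/4}$, in agreement with [19] when $N=2$.

For the standard exponential density and $N\le n$, no code point of $Q_n^*$ exceeds the largest sample. Hence $\mathbf ED(Q_n^*)\ge2/(n+1)$. So $Q_n^*$ is not even within a constant factor of $D^*$ when $N\le n\ll N^2$, although by Theorem 1 another design has relative redundancy $O(n^{-1/3})$. □

## IV. Proofs

Our designs commute with increasing affine maps, so we assume that $f$ has mean zero and variance one. We use the standard estimate [10], [16] that every such log-concave density satisfies
$$cI_{\{|x|\le c\}}\le f(x)\le Ce^{-c|x|}. \tag{5}$$
In particular, $A\asymp1$. In the interior of the support, let $z=\Lambda((-\infty,x])$ and $\rho=\min(z,A-z)$, and define $\omega$ and $q$ by
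$$\omega(z)=\lambda(x),\qquad q(F(x))=f(x).$$
Derivatives are taken from the right. Since $\omega'=-\psi'/3$ and $q'=-\psi'$, both functions are positive and concave. Therefore
$$\frac{A-z'}{A-z}\le\frac{\omega(z')}{\omega(z)}\le\frac{z'}z\qquad\text{for }z<z', \tag{6}$$
and the same holds for $q$ with $A$ replaced by $1$. Together with $d\mu=\omega^2dz$, this gives
$$|\psi'|\le3\lambda/\rho,\qquad \rho\lesssim\lambda\lesssim1,\qquad z^3\lesssim F,\qquad (A-z)^3\lesssim1-F,\qquad F(1-F)\lesssim f. \tag{7}$$
Put $\omega_i=\omega(i\bar m)$ for $1\le i\le N$. This sequence is concave, $\omega_i\asymp\omega_{i+1}$, and $\omega_i\gtrsim\langle i\rangle/N$.

The first two lemmas are uniform, second-order versions of the high-resolution approximation.

**Lemma 1:** Let $y$ be $K$-balanced. The following hold with constants at most $CK^C$, where $C$ is absolute.

(a) For $1\le i<N$ we have $\lambda\asymp\omega_i$ and $\rho\asymp\langle i\rangle/N$ on $[y_i,y_{i+1}]$, and $h_i\asymp1/(N\omega_i)$. Also $\lambda\lesssim\omega_1$ on $I_0$, $\lambda\lesssim\omega_N$ on $I_N$, and $d_y\lambda\lesssim1/N$ everywhere.

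(b) For $1\le i<N$ let
$$\delta_i=h_i^2\sup_{[y_i,y_{i+1}]}(\psi')^2+h_i\big(\psi'(y_{i+1})-\psi'(y_i)\big).$$
Then $\sum_{\langle i\rangle\ge l}\delta_i\lesssim1/l$ for every $l\ge1$.

(c) $\big|12D(y)-\sum_{i=0}^Nm_i^3\big|\lesssim A^3/N^3$.

By homogeneity, (c) holds for every integrable log-concave function $f$.

*Proof:* (a) On $[y_i,y_{i+1}]$, both $z/(i\bar m)$ and $(A-z)/(A-i\bar m)$ lie in $[1/(2K),2K]$. With (6), this proves the claims for bounded gaps. If $x<x'\le y_1$, then (6) gives $\lambda(x')\ge\lambda(x)/(2K)$. Hence $\lambda(x)\lesssim\omega_1$ and $(y_1-x)\lambda(x)\le2Km_0$. The gap $I_N$ is symmetric.

(b) By (a) and (7), the first term of $\delta_i$ is $\lesssim\langle i\rangle^{-2}$. Since $-d\omega'\le-\omega\,d(\omega'/\omega)$ as measures, the second term is at most a constant times $1/N$ times the decrease of $\omega'/\omega$ over the $i$th gap. These decreases telescope, and $|\omega'/\omega|\le1/\rho\lesssim N/l$ on the gaps concerned.

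(c) Suppose that $\delta_i\le1$. For $|s|\le h_i/2$, convexity gives
$$f(t_i+s)=f(t_i)\big(1-\psi'(t_i)s+O(\delta_i)\big),$$
and there is a similar expansion for $\lambda$. The linear terms integrate to zero. Thus $12\int_{I_i}\ell_yf$ and $m_i^3$ both equal $f(t_i)h_i^3(1+O(\delta_i))$, and their difference is $\lesssim\delta_i/N^3$. By (b), these differences have sum $\lesssim N^{-3}$, and the number of remaining gaps is $\lesssim1$. On each of those, (a) gives $\int_{I_i}\ell_yf\lesssim m_i/N^2\lesssim N^{-3}$. □

**Lemma 2:** The codebook $y^*$ is $K_0$-regular for an absolute constant $K_0$. Moreover,
$$D^*\asymp N^{-2},\qquad D^*=\frac{A^3}{12N^2}+O(N^{-3}). \tag{8}$$

*Proof:* Write $y=y^*$. Insert a new code point $x^\circ$ at the $\Lambda$-midpoint of a gap $I_j$, $0\le j\le N$. By (6), $\lambda/\lambda(x^\circ)\in[1/2,3/2]$ within $\Lambda$-distance $m_j/4$ of $x^\circ$. A point within $\Lambda$-distance $m_j/40$ of $x^\circ$ is therefore at distance at most $0.05\,m_j/\lambda(x^\circ)$ from $x^\circ$, and at least $0.15\,m_j/\lambda(x^\circ)$ from the old code points. These points have probability $\gtrsim\lambda(x^\circ)^2m_j$. So the distortion on $I_j$ drops by at least $cm_j^3$. In particular, $D^*\gtrsim\sum_jm_j^3\gtrsim N^{-2}$.

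Let $1\le i<N$. By the centroid condition, deleting $y_i$ costs at most $\mu(S_i)h_i^2$, and the presence of $x^\circ$ can only lower this cost. Applying (5) to the standardized conditional density on $S_i$ gives $\mu(S_i)\lesssim f(y_i)h_i$. The same argument applies to $y_{i+1}$. Optimality therefore implies
$$\max_jm_j^3\lesssim h_i^3\min\{f(y_i),f(y_{i+1})\}.$$
On $I_i$ the density is at least this minimum, so both halves of $I_i$ have $\Lambda$-measure $\gtrsim\max_jm_j$. Applying (5) on the two extreme cells also gives $m_0\gtrsim\Lambda(S_1)$ and $m_N\gtrsim\Lambda(S_N)$. Hence $y$ is $C$-balanced.

Now let $2\le i<N$ and $\beta=\psi'(y_i)$. The $\delta_i$ are bounded, and expansion at $y_i$ gives
$$\int_0^{h_i/2}sf(y_i+s)\,ds=\frac{f(y_i)h_i^2}8e^{-\beta h_i/3+O(\delta_i)},\qquad m_i=\lambda(y_i)h_ie^{-\beta h_i/6+O(\delta_i)}.$$
So the integral equals $\frac18\lambda(y_i)m_i^2e^{O(\delta_i)}$. The corresponding integral to the left of $y_i$ equals $\frac18\lambda(y_i)m_{i-1}^2e^{O(\delta_{i-1})}$. The centroid condition says that the two are equal, whence
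$$|\log(m_i/m_{i-1})|\lesssim\delta_{i-1}+\delta_i.$$
By Lemma 1(b), $|\log(m_i/m_{\lfloor N/2\rfloor})|\lesssim1/\langle i\rangle$. For $i=0,N$ this bound follows from balance. Averaging over $i$ gives $|\log(\bar m/m_{\lfloor N/2\rfloor})|\lesssim\log N/N$, and (2) follows.

Finally, $\sum m_i^3\ge A^3/(N+1)^2$, with equality when all $m_i$ are equal. Thus (8) follows from Lemma 1(c), applied to $y^*$ and to the codebook with equal $m_i$. □

The proof of Theorem 2 is based on the following identity, which compares $y$ with all translates of $y^*$ at once. It is a discrete form of the Weierstrass field construction in the calculus of variations. The sign of the mixed derivative in its proof is the twist condition of Aubry–Mather theory [4].

**Lemma 3:** Let $y^*$ be any codebook whose cells have positive probability and which satisfies the centroid condition. For every codebook $y$,
$$D(y)-D(y^*)=\sum_{i=1}^NP_i(u_i)+\sum_{i=1}^{N-1}B_i,\qquad P_i(\tau)=\int_0^\tau G_i(s)\,ds. \tag{9}$$
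Here $B_i$ is the integral of $\frac{b-a}2f(\frac{a+b}2)$ over the triangle in the $(a,b)$-plane with vertices
$$(y_i,y_{i+1}),\qquad (y_i^*+u_i,\ y_{i+1}^*+u_i),\qquad (y_i^*+u_{i+1},\ y_{i+1}^*+u_{i+1}),$$
and
$$G_i(s)=2\int_{S_i^*}(y_i^*-x)\Big(f(x+s)-\frac{f(y_i^*+s)}{f(y_i^*)}f(x)\Big)dx. \tag{10}$$
The integrand in (10) is nonnegative for $s>0$ and nonpositive for $s<0$. Hence every term in (9) is nonnegative, and $y^*$ is optimal.

Define $W(x)=\int_{t_{i-1}^*}^x(y_i^*-x')f(x')\,dx'\ge0$ for $x\in S_i^*$. If $\psi$ is finite, then
$$G_i(s)=2\int_{S_i^*}W(x)\frac{f(x+s)}{f(x)}\big(\psi'(x+s)-\psi'(x)\big)dx,\qquad \int_{S_i^*}W=\int_{S_i^*}\ell_{y^*}f. \tag{11}$$

*Proof:* A bounded gap $(a,b)$ contributes $e(a,b)=\int_a^b\min(x-a,b-x)^2f(x)\,dx$ to the distortion. The derivative $\partial e/\partial b$ is locally Lipschitz in $a$, and
$$\frac{\partial^2e}{\partial a\,\partial b}=-\frac{b-a}2f\Big(\frac{a+b}2\Big).$$
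Let $E(r,s)=e(y_i^*+r,y_{i+1}^*+s)$, and let subscripts on $E$ denote partial derivatives. Moving along the diagonal to $(u_i,u_i)$ and then vertically, we obtain
$$E(u_i,u_{i+1})-E(0,0)=\int_0^{u_i}E_1(s,s)\,ds+\int_0^{u_{i+1}}E_2(s,s)\,ds-\int_{u_i}^{u_{i+1}}\!\!\int_{u_i}^sE_{12}(r,s)\,dr\,ds.$$
The last term, with its sign, is $B_i$. Summing over $i$ and adding the two unbounded gaps gives (9) with
$$G_i(s)=\frac{\partial D}{\partial y_i}(y_1^*+s,\dots,y_N^*+s)=2\int_{S_i^*}(y_i^*-x)f(x+s)\,dx.$$
The centroid condition turns this into (10). The sign follows from log-concavity, which gives $f(x+s)f(x')\ge f(x)f(x'+s)$ for $x<x'$ and $s>0$.

Both formulas in (11) follow by integration by parts. The boundary terms vanish, since $W=0$ at the thresholds and $W/f=O(|x|)$ at infinity. □

*Proof of Theorem 2:* We may assume that $\psi$ is finite and smooth. Otherwise, convolve $f$ with a narrow Gaussian and standardize. By (5), the codebook $y$ stays $2K$-balanced, the distortions converge, and the optimal codebooks converge to $y^*$.

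The triangle defining $B_i$ has area $(u_{i+1}-u_i)^2/2$. Shrink it towards $(y_i,y_{i+1})$ by the factor $\frac12\min(1,h_i/h_i^*)\asymp1$. On the smaller triangle, $b-a\ge h_i/2$ and $(a+b)/2\in I_i$. Hence
$$B_i\gtrsim\frac{\omega_i^2}N(u_{i+1}-u_i)^2\gtrsim\frac{\langle i\rangle^2}{N^3}(u_{i+1}-u_i)^2. \tag{12}$$

It remains to prove $\Delta(y)\gtrsim V(\tau)$, where $\tau=u_{i_0}/2$. The only property of $i_0$ that we use is $\omega_{i_0}\asymp1$, so by reflection we may assume $\tau>0$. By (5) and Lemma 1(a), $\tau\lesssim1$.

Let $c_0=\frac12\int f^2\asymp1$ and $\Omega=\{f\ge c_0/2\}$. Call $i$ *central* if $S_i^*$ meets $\Omega$. For central $i$, Lemma 1(a) gives $\omega_i\gtrsim1$ and $\mu(S_i^*)\gtrsim1/N$. By concavity, $\omega_j\gtrsim1$ for all $j$ between $i$ and $i_0$. If $u_i<\tau$ for some central $i$, then (12) and the Cauchy–Schwarz inequality give $\Delta(y)\gtrsim\tau^2/N^2$, and we are done. Otherwise
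$$\Delta(y)\ge\sum_{i\text{ central}}P_i(\tau).$$

Let $[x_-,x_+]=\{f\ge c_0\}$. For $x\in[x_-,x_+]$, concavity of $q$ shows that $\Omega$ contains all points at which $F$ lies between $F(x)/2$ and $(1+F(x))/2$. Therefore
$$\mu\big(\Omega\cap[x-\tau/2,x]\big)\gtrsim\min\{\tau,F(x)\},\qquad \mu\big([x,x+\tau/2]\big)\gtrsim\min\{\tau,1-F(x)\}. \tag{13}$$
Let $c_1$ be a small constant. There are two cases.

*Case 1: $F(x_-)\le c_1\min(\tau,1/N)$.* The index $i$ of the cell containing $x_-$ is central. If $i\ge2$, then $F(x_-)\ge\mu([y_{i-1}^*,t_{i-1}^*])\gtrsim1/N$, which is impossible for small $c_1$. So $i=1$, $f(y_1^*)\gtrsim1$, and $F(y_1^*)\gtrsim\mu(S_1^*)\gtrsim1/N$. It follows that $y_1^*-x_-\gtrsim1/N$.

Restrict the integral (10) to $x\le x_-$ and use (13). For $\tau/2\le s\le\tau$ this gives
$$G_1(s)\ge2(y_1^*-x_-)\big(F(x_-+s)-CF(x_-)\big)\gtrsim\tau/N.$$
Thus $P_1(\tau)\gtrsim\tau^2/N\ge V(\tau)$.

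*Case 2: $F(x_-)>c_1\min(\tau,1/N)$.* On each cell, $W$ is a concave function of $F$ that vanishes at both ends. Its maximum is $\frac12\int_{S_i^*}|x-y_i^*|f\gtrsim\mu(S_i^*)^2$, because $f$ is bounded. On a central cell, therefore,
$$W\gtrsim N^{-1}\min\{F-F(t_{i-1}^*),\ F(t_i^*)-F\}.$$
Consequently, every interval $J\subset\Omega$ satisfies
$$\int_J\frac Wf\,dx\gtrsim\int_JW\,dF\gtrsim\frac{\mu(J)}N\min\Big\{\mu(J),\frac1N\Big\}.$$
In (11), write the increment of $\psi'$ as an integral of $\psi''$, and integrate over $0\le s\le\tau$. By Fubini's theorem and (13),
$$\sum_{i\text{ central}}P_i(\tau)\ge2\int_{x_-}^{x_+}\psi''(x)\,\mu([x,x+\tau/2])\Big(\int_{\Omega\cap[x-\tau/2,x]}\frac Wf\Big)dx\gtrsim V(\tau)\int_{x_-}^{x_+}F(1-F)\psi''.$$
With $s_\pm=F(x_\pm)$, the last integral is at least
$$\int_{s_-}^{s_+}(s-s_-)(s_+-s)(-q''(s))\,ds=2\int_{s_-}^{s_+}(q-c_0)\ge2\int_0^1(q-c_0)=2c_0.\qquad\square$$

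We turn to the statistical estimates. For a set $\mathcal Y$ of codebooks containing $y^*$, define the offset supremum (compare [3, Lemma 1] and [13])
$$\Phi_n(\mathcal Y)=\sup_{y\in\mathcal Y}\Big\{2\int g_y\,d(\mu-\mu_n)-\Delta(y)\Big\}\ge0.$$
If $y\in\mathcal Y$ has no larger training distortion than $y^*$, then $\Delta(y)\le\Phi_n(\mathcal Y)$. The next lemma replaces the empirical process by a linear one.

**Lemma 4:** Let $n\ge N^3$, and let $\mathcal Y\ni y^*$ consist of $K$-balanced codebooks. Let $\xi_i$ be continuous functions with $\xi_i(y^*)=0$ and $|y_i-y_i'|\le|\xi_i(y)-\xi_i(y')|$ on $\mathcal Y$. Then there are uncorrelated centered random variables $\zeta_i$ with $\mathbf E\zeta_i^2\lesssim1/(nN^3)$ such that
$$\mathbf E\Phi_n(\mathcal Y)\le\mathbf E\sup_{y\in\mathcal Y}\Big\{\sum_{i=1}^N\zeta_i\xi_i(y)-\Delta(y)\Big\}.$$

*Proof:* By Lemma 1(a), $d_y\le H:=C/(N\lambda)$ for all $y\in\mathcal Y$. If $x\in S_i(y)$ and $d_y(x)\le d_{y'}(x)$, then $d_{y'}(x)-d_y(x)\le|y_i-y_i'|$. Thus
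$$(\ell_y-\ell_{y'})^2\le4H^2\sum_i(y_i-y_i')^2\big(I_{S_i(y)}+I_{S_i(y')}\big). \tag{14}$$
Let $\Gamma_i=\sup_{y\in\mathcal Y}\sum_kH(X_k)^2I_{\{X_k\in S_i(y)\}}$. We claim that $\mathbf E\Gamma_i\lesssim n/N^3$.

For $i=1,N$, all the cells $S_i(y)$ lie in a fixed set of $\Lambda$-measure $\lesssim1/N$. The claim follows because $H^2f\lesssim\lambda/N^2$.

For other $i$, they lie in a fixed interval of $\Lambda$-measure $\lesssim\langle i\rangle/N$ on which $\lambda\asymp\omega_i$. Cut it into $O(\langle i\rangle)$ pieces of $\Lambda$-measure $\asymp1/N$, so that any cell meets $O(1)$ pieces. Each piece has probability $\lesssim p:=\omega_i^2/N$, and $np\gtrsim\langle i\rangle^2$. The expected maximum of the sample counts is at most their largest mean plus the square root of their total variance. It is therefore $\lesssim np+\sqrt{\langle i\rangle np}\lesssim np$. Multiplying by $H^2\lesssim(N\omega_i)^{-2}$ proves the claim.

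Let $\gamma_k,\gamma_i'$ be independent standard Gaussian variables. Symmetrization and Jensen's inequality give
$$\mathbf E\Phi_n(\mathcal Y)\le\mathbf E\sup_{y\in\mathcal Y}\Big\{\frac{4\sqrt{\pi/2}}n\sum_k\gamma_kg_y(X_k)-\Delta(y)\Big\}.$$
The Sudakov–Fernique inequality [1, Theorem 2.2.3] states that, of two Gaussian processes with the same mean function, the one with larger increment variances has the larger expected supremum. By (14), it applies conditionally on the data with $\zeta_i=C\sqrt{\Gamma_i}\,\gamma_i'/n$. □

**Lemma 5:** Let $M=n/N^3\ge1$ and $y^*\in\mathcal Y$. If $\mathcal Y$ consists of $K$-balanced codebooks, then
$$\mathbf E\Phi_n(\mathcal Y)\lesssim\frac{\log N}n+\frac1{Nn^{3/4}}. \tag{15}$$
If it consists of $K$-regular codebooks, then $\log N$ may be replaced by $\log(eM)$.

*Proof:* Take $\xi_i=u_i$. Summation by parts gives
$$\sum_i\zeta_iu_i=Tu_{i_0}+\sum_{i=1}^{N-1}T_i(u_{i+1}-u_i),$$
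where $T=\sum_j\zeta_j$, $T_i=-\sum_{j\le i}\zeta_j$ for $i<i_0$, and $T_i=\sum_{j>i}\zeta_j$ for $i\ge i_0$. We have $\mathbf ET^2\lesssim1/(nN^2)$ and $\mathbf ET_i^2\lesssim\langle i\rangle/(nN^3)$. By (4), the supremum in Lemma 4 is at most a constant times
$$N^3\sum_i\frac{T_i^2}{\langle i\rangle^2}+N^2T^2+N^{1/2}|T|^{3/2}.$$
Taking expectations proves (15).

For regular codebooks we may assume $M^2<N/4$, since otherwise $\log N\lesssim\log(eM)$. Put $L=\lceil M^2\rceil<N/2$ and $v_i=(z(y_i)-z(y_i^*))/\bar m$. By (2),
$$|v_{i+1}-v_i|\lesssim\langle i\rangle^{-3/4},\qquad |v_i|\lesssim\langle i\rangle^{1/4}.$$
Since $\lambda\gtrsim\langle i\rangle/N$ between $y_i$ and $y_i'$, we also have $|y_i-y_i'|\lesssim|v_i-v_i'|/\langle i\rangle$. So we may take $\xi_i=Cv_i/\langle i\rangle$ for $L<i\le N-L$, and $\xi_i=u_i$ otherwise. We treat $i\le i_0$, the other half being symmetric.

First,
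$$\sum_{i\le L}\zeta_iu_i=u_L\sum_{j\le L}\zeta_j+\sum_{i<L}T_i(u_{i+1}-u_i).$$
Combined with (4), the last sum contributes $O(\log(eL)/n)$, as above. Since $|u_L|\lesssim L^{-3/4}$, the other term contributes $\lesssim L^{-1/4}(nN^3)^{-1/2}\le1/n$. Second,
$$\sum_{L<i\le i_0}\frac{\zeta_iv_i}{\langle i\rangle}=v_L\sum_{L<j\le i_0}\frac{\zeta_j}{\langle j\rangle}+\sum_{L\le i<i_0}(v_{i+1}-v_i)\sum_{i<j\le i_0}\frac{\zeta_j}{\langle j\rangle}.$$
The expected supremum of this expression is $\lesssim(nN^3)^{-1/2}\big(L^{-1/4}+\sum_{i\ge L}i^{-5/4}\big)\lesssim1/n$. □

The last ingredient is an estimate of the point density.

**Lemma 6:** For each $\nu\ge1$ and all $n\ge n_0(\nu)$, there is an affine equivariant histogram $\hat f$, positive on a random interval $[a,b]$ and zero elsewhere, with the following property. There is a random variable $Z\ge1$ with $\mathbf EZ^\nu\le C(\nu)$ such that $\hat\lambda=\hat f^{1/3}$ satisfies
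$$F(a)\le Z/n,\qquad 1-F(b)\le Z/n,\qquad \mu([a,b])\ge1/Z, \tag{16}$$
$$1/Z\le\hat\lambda/\lambda\le Z\ \text{ on }[a,b],\qquad |\hat\lambda/\lambda-1|\le Zn^{-1/4}\rho^{-3/4}\ \ \Lambda\text{-a.e.} \tag{17}$$

*Proof:* Constants in this proof depend on $\nu$. The samples cut the line into $n+1$ intervals. Merge these into consecutive blocks of $k_0,4k_0,9k_0,\dots$ intervals, working from both ends, and add the remainder to one of the two innermost blocks. Let the block $J_j$ consist of $k_j$ intervals, and put $r_j=k_j+\min(\sum_{l<j}k_l,\sum_{l>j}k_l)$. Then $k_j\asymp r_j^{2/3}$. Let $[a,b]$ be the union of the bounded blocks, and on each of them set $\hat f=k_j/((n+1)|J_j|)$.

The variable $\pi_j=(n+1)\mu(J_j)/k_j$ is distributed as a ratio of averages of $k_j$ and of $n+1$ standard exponential variables. Let $\nu'=\max(4\nu,13)$. If $k_0$ is large, then $\theta_j=\max(\pi_j,1/\pi_j)-1$ satisfies $\mathbf E\theta_j^{\nu'}\lesssim k_j^{-\nu'/2}$. Hence $Y=1+\max_jr_j^{1/4}\theta_j$ satisfies
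$$\mathbf EY^{\nu'}\lesssim1+\sum_jr_j^{-\nu'/12}\lesssim1.$$

On a bounded block, the average of $f$ is $\pi_j\hat f$. By the analogue of (6) for $q$, the ratio of any two values of $f$ there is at most $1+CY^2r_j^{-1/3}$. Thus
$$\max(\hat f/f,\ f/\hat f)\le1+CY^3r_j^{-1/4}.$$
On every block, (7) gives $\rho^3\lesssim Yr_j/n$. On the two unbounded blocks, $r_j=k_0$. So (16) and (17) hold with $Z=CY^4$. □

*Proof of Theorem 1, upper bound:* We allow $2n$ samples, which changes the right side of (3) only by a constant factor. Compute $\hat\lambda$ from the first $n$. Hats denote quantities defined from $\hat\lambda$. The exponents in the powers $Z^C$ below do not depend on $\nu$, and we fix $\nu$ larger than all of them. By (7), (16), and (17),
$$\Lambda(\mathbb R\setminus[a,b])\lesssim Zn^{-1/3},\qquad Z^{-2}\lesssim\hat A\lesssim Z. \tag{18}$$

Let $\hat{\mathcal Y}$ be the set of codebooks that are $(K_0+1)$-regular for $\hat\lambda$. It is nonempty and compact. We first show that, for all $N$ and all $y\in\hat{\mathcal Y}$,
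$$\int_a^b\ell_yf\le\frac{A^3}{12N^2}+\frac{CZ^C}{N^2}\Big(\frac1N+n^{-1/3}\Big). \tag{19}$$
Put $m_i'=\Lambda(I_i\cap[a,b])$, and let $\bar m'\le\bar m$ be their mean. By (17), $y$ is $CZ^2$-balanced for the restriction of $f$ to $[a,b]$. By Lemma 1(c), it suffices to bound
$$\sum_im_i'^3-(N+1)\bar m'^3=\sum_i(m_i'-\bar m')^2(m_i'+2\bar m')\lesssim\frac{Z^2}N\sum_i\Big(m_i'-\frac{\hat A}{N+1}\Big)^2.$$
Regularity gives $\sum_i(\hat m_i-\hat A/(N+1))^2\lesssim Z^2/N^2$. The Cauchy–Schwarz inequality and (17) give
$$\sum_i(m_i'-\hat m_i)^2\lesssim\frac{Z^4}N\int_0^A\min\{1,n^{-1/2}\rho^{-3/2}\}\,dz\lesssim\frac{Z^4}{Nn^{1/3}}.$$
This proves (19).

*The case $n\le N^3$.* Let $k=\lceil Nn^{-1/3}\rceil$, so that $2k\le N/2$ if $n_0$ is large. Place $N-2k$ code points so that their gaps have equal $\hat\Lambda$-measure. With $\hat\sigma=\hat A^{3/2}$, place the others at
$$a-\hat\sigma\frac j{k-j}\quad\text{and}\quad b+\hat\sigma\frac j{k-j},\qquad 0\le j<k.$$
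By (8), and by (19) with $N-2k$ in place of $N$, the distortion on $[a,b]$ is at most $D^*+CZ^CN^{-2}n^{-1/3}$.

For $s>0$ we have $d_y(b+s)\le\hat\sigma(1+s/\hat\sigma)^2/k$. By (7) and (16), $f\gtrsim(1-F)/Z$ to the right of $b$. Hence $1-F(b+s)\le(Z/n)e^{-cs/Z}$. So the right tail, and likewise the left one, contributes
$$\lesssim\frac{Z^C}{nk^2}\le Z^CN^{-2}n^{-1/3}.$$
Taking expectations and dividing by $D^*$ gives the bound $Cn^{-1/3}$.

*The case $M=n/N^3\ge1$.* Let $\hat y$ minimize the training distortion of the second $n$ samples over $\hat{\mathcal Y}$. By (17) and (18), $\hat y$ is $CZ^C$-balanced for $\lambda$. Lemma 1(a) and (18) then bound its distortion outside $[a,b]$ by $CZ^C/N^3$. With (8) and (19), we always have $\Delta(\hat y)\lesssim Z^C/N^3$.

Let $\eta$ be a small constant. The event $Z>\eta M^{1/4}$ therefore contributes at most a constant times $\mathbf EZ^{C+4}/(\eta^4MN^3)\lesssim1/n$ to $\mathbf E\Delta(\hat y)$.

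Suppose now that $Z\le\eta M^{1/4}$. By (17), every interval $J$ satisfies
$$|\hat\Lambda(J)-\Lambda(J)|\le\eta N^{-3/4}\int_J\rho^{-3/4}d\Lambda\lesssim\eta N^{-3/4}\Lambda(J)^{1/4}\le\eta\Big(\Lambda(J)+\frac1N\Big).$$
In particular, $|\hat A-A|\lesssim\eta N^{-3/4}$. Let $y$ be $K$-regular for one of $\lambda,\hat\lambda$, with $K\le K_0+1$. For small $\eta$, the last bound in the display shows that $y$ is $C$-balanced for $\lambda$. The first bound then gives $|\hat m_i/m_i-1|\lesssim\eta\langle i\rangle^{-3/4}$. Hence $y$ is $(K+1)$-regular for the other point density.

It follows that $y^*\in\hat{\mathcal Y}\subset\mathcal Y$, where $\mathcal Y$ is the set of $(K_0+2)$-regular codebooks for $\lambda$. Thus $\Delta(\hat y)\le\Phi_n(\mathcal Y)$ on this event. Lemma 5 gives
$$\mathbf E\Delta(\hat y)\lesssim\frac{\log(eM)}n+\frac1{Nn^{3/4}},$$
and division by $D^*$ completes the proof of the upper bound. □

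*Proof of Theorem 1, lower bound:* All sources below have bounded mean and variance of order one. The preceding lemmas apply to them with different constants, and $D^*\asymp N^{-2}$. We prove three bounds on the absolute redundancy and then combine them.

*(i) The bound $N^{-2}n^{-1/3}$ for $n_0\le n\le cN^3$.* Let $f$ be the standard exponential density, and let $\tilde f$ be its conditional density on $[0,\log n]$. Write $D_j^*$ and $\tilde D_j^*$ for their optimal $j$-level distortions. Fix a small $\eta$ and put $k=\lfloor\eta Nn^{-1/3}\rfloor$. By taking $c$ small, we may assume that $k$ is large.

If a codebook $y$ has more than $k$ points beyond $\log n$, then $k$ of them are never used by $\tilde f$. By (8), its redundancy under $\tilde f$ is at least $\tilde D_{N-k}^*-\tilde D_N^*\gtrsim k/N^3$.

Otherwise, at most $k+1$ code points serve $(\log n,\infty)$, where $f$ is $1/n$ times a translate of itself. Adding $2k$ suitable points there and using (8), we get
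$$D(y)\ge D_{N+2k}^*+\frac{D_{k+1}^*-D_{2k}^*}n\ge D_N^*-\frac{Ck}{N^3}+\frac c{nk^2}.$$
Since $1/(nk^2)\ge\eta^{-3}k/N^3$, the redundancy under $f$ is $\gtrsim k/N^3$ when $\eta$ is small.

Thus the two redundancies always add up to $\gtrsim k/N^3$. The joint density of the sample under $f$ is at least $(1-1/n)^n\ge1/4$ times that under $\tilde f$. So one of the expected redundancies is $\gtrsim k/N^3\asymp N^{-2}n^{-1/3}$.

*A perturbation.* The other two bounds use the following construction. Let $f=e^{-\psi}$ be log-concave with $|\psi'|\lesssim1$ on $\mathbb R$. Fix a smooth odd function $\chi$ supported in $[-1,1]$ with $\int s\chi(s)\,ds=1$, and put
$$w_i=\tfrac14\min(h_{i-1}^*,h_i^*),\qquad \chi_i(x)=w_i^{-2}\chi\big((x-y_i^*)/w_i\big).$$
By Lemma 1(a), $w_i\lesssim1$, and $f\asymp(Nw_i)^{-3}$ on the support of $\chi_i$. Hence
$$\int\chi_i=\int\ell_{y^*}\chi_i=0,\qquad \int\chi_i^2/f\lesssim N^3,\qquad \int g_y\chi_i=-2u_i. \tag{20}$$
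The last equality holds whenever $y_i^*$ and its neighbors move by at most $w_i$, because $\chi_i$ then vanishes outside $S_i(y)$.

If $\psi$ is smooth with $\kappa\lesssim\psi''\lesssim1$ on the support of $\chi_i$, then $|\chi_i/f|+|(\chi_i/f)''|\lesssim N^3/w_i$. So $f+\sum\alpha_i\chi_i$, summed over such $i$, is a log-concave density between $f/2$ and $2f$, provided that
$$|\alpha_i|N^3/w_i\le c\kappa. \tag{21}$$

*(ii) The bound $N^{-1}n^{-3/4}$ for $n\ge N^4$.* Let $\kappa=N^2/(2\sqrt n)$ and $\psi_0(x)=x+\kappa e^{-x}$ for $x\ge0$. Let $y^{(k)}$ be the optimal $k$-point codebook for the density proportional to $e^{-\psi_0}$ on $[0,\infty)$. Its smallest point $a_k$ has order $1/k$, by balance if $k\ge2$ and directly if $k=1$.

Take $k=\lceil N/2\rceil$, $l=\lfloor N/2\rfloor$, and $\gamma=a_k/a_l\asymp1$, and let
$$f(x)\propto\exp\big(-\psi_0(\max\{x,-x/\gamma\})\big).$$
This density is log-concave. The union of $y^{(k)}$ and $-\gamma y^{(l)}$ has a threshold at $0$ and satisfies the centroid condition. By Lemma 3, it is $y^*$.

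We have $|\psi'(x+s)-\psi'(x)|\lesssim\kappa|s|+I_{\{|x|\le|s|\}}$. Also $W(x)\lesssim|x|/N$, since $W(0)=0$ and $|W'|=d_{y^*}f\lesssim1/N$. By (9) and (11), shifting all code points by $\tau$, where $|\tau|\le1$, increases the distortion by at most
$$C\big(|\tau|^3/N+\kappa\tau^2/N^2\big).$$

For $N/4\le i\le3N/4$ we have $|y_i^*|\lesssim1$ and $w_i\asymp1/N$, and $\psi''\asymp\kappa$ on the support of $\chi_i$. Summing over these $i$, put
$$f_\pm=f\pm\frac\epsilon{N^2\sqrt n}\sum_i\chi_i.$$
For small $\epsilon$, condition (21) holds, and $n\int(\sqrt{f_+}-\sqrt{f_-})^2\lesssim\epsilon^2$ by (20). Shift $y^*$ by $\pm\epsilon^2n^{-1/4}$. By (20), the optimal distortions of $f_\pm$ satisfy
$$D_\pm^*\le D^*-\frac{c\epsilon^3}{Nn^{3/4}}+\frac{C\epsilon^6}{Nn^{3/4}}+\frac{C\epsilon^4}n\le D^*-\frac{c\epsilon^3}{2Nn^{3/4}}.$$
The two distortions of any codebook add up to at least $2D^*$. The two-point bound proves (ii).

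*(iii) The bound $n^{-1}\log M$ for $n\le N^5$, when $N$ and $M=n/N^3$ exceed an absolute constant.* Put
$$k=\sqrt{\min(M,N)},\qquad L=\lfloor\tfrac12\log k\rfloor\asymp\log M,\qquad x_0=3\log(N/k).$$
Let $\psi(x)=|x|+\text{const}$ for $x\le x_0$. Continue it differentiably, with $\psi''=1/L$ on $[x_0,x_0+L]$ and $\psi''=0$ afterwards.

For $1\le j\le L$, let $\mathcal I_j$ be the set of indices of the optimal cells contained in $[x_0+j-1,x_0+j]$, and put $k_j=|\mathcal I_j|$. By balance, $k_j\asymp N\lambda$ on this interval. Therefore $k^{2/3}\lesssim k_j\lesssim k$, and $w_i\asymp1/k_j$ for $i\in\mathcal I_j$. For $\theta\in[-1,1]^L$ let
$$f_\theta=f+\sum_{j=1}^L\theta_j\alpha_j\sum_{i\in\mathcal I_j}\chi_i,\qquad \alpha_j=\frac\epsilon{\sqrt{nN^3k_j}}.$$
Since $\alpha_jN^3k_j=\epsilon\sqrt{k_j/M}\lesssim\epsilon/L$, condition (21) holds for small $\epsilon$. Let $D_\theta^*$ be the optimal distortion of $f_\theta$. We bound it from both sides, with constants independent of $\epsilon$.

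First let $\theta\in\{-1,1\}^L$. On $\mathcal I_j$, choose $u_i$ to be a tent function of $i$ that vanishes at the two end indices and has peak $\theta_j\tau_j$. Here $\tau_j=c_2\alpha_jN^3$, with $c_2$ a small constant. Put $u_i=0$ elsewhere.

By the definition of $B_i$ and by (11), each term of (9) belonging to $\mathcal I_j$ is $\lesssim\tau_j^2/N^3$. Also $\tau_j\le w_i$, so (20) applies. Thus the $j$th interval changes the distortion under $f_\theta$ by at most $Ck_j\tau_j^2/N^3-ck_j\alpha_j\tau_j$. For small $c_2$ we obtain
$$D_\theta^*\le D^*-c\epsilon^2L/n,\qquad\theta\in\{-1,1\}^L. \tag{22}$$

Next let $\theta\in[-1,1]^L$, and let $y$ be optimal for $f_\theta$. Since $f_\theta\asymp f$, Lemma 2 shows that $y$ is $C$-balanced for $\lambda$. As $\Lambda([x_0,\infty))\lesssim k/N$, only cells with $i>N-Ck$ meet $[x_0,\infty)$. By (14),
$$\int_{x_0}^\infty g_y^2f\lesssim N^{-3}\sum_{i>N-Ck}u_i^2\lesssim\Delta(y)+kN^{-3}u_{i_0}^2\lesssim\Delta(y)+\frac1n.$$
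The second inequality uses (4) and Hardy's inequality
$$\sum_{i>i_0}(u_i-u_{i_0})^2\le4\sum_{i=i_0}^{N-1}(N-i)^2(u_{i+1}-u_i)^2.$$
The third uses (4), the bound $kN^{-3}\tau^2\le V(\tau)+k^3N^{-7}$, and $k^3N^{-7}\le1/n$.

By (20), $\int(f_\theta-f)^2/f\lesssim\epsilon^2\|\theta\|^2/n$. The Cauchy–Schwarz inequality now gives
$$D_\theta^*-D^*=\Delta(y)+\int g_y(f_\theta-f)\ge-\frac Cn\big(\epsilon^2\|\theta\|^2+\epsilon\|\theta\|\big). \tag{23}$$

Draw $\theta$ uniformly from $\{-1,1\}^L$, and let $\bar\theta$ be its conditional mean given the samples. Fix all coordinates except the $j$th, and let $p_\pm$ be the two resulting densities of the sample. Then
$$\int\frac{(p_+-p_-)^2}{2(p_++p_-)}\le\int(\sqrt{p_+}-\sqrt{p_-})^2\lesssim\epsilon^2.$$
By Jensen's inequality, $\mathbf E\bar\theta_j^2\lesssim\epsilon^2$. The distortion of a fixed codebook is affine in $\theta$. By (22) and (23), the average redundancy of any design is therefore at least
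$$\mathbf ED_{\bar\theta}^*-\mathbf ED_\theta^*\ge\frac{c\epsilon^2L-C\epsilon^4L-C\epsilon^2\sqrt L}n\gtrsim\frac Ln,$$
for small $\epsilon$ and large $L$. This proves (iii).

*Combining the bounds.* Note that $R(N,n)$ is nonincreasing in $n$. Let $n\ge N^3$. The term $Nn^{-3/4}$ in (3) is given by (ii) if $n\ge N^4$, and is dominated by the logarithmic term otherwise. The logarithmic term is in turn $\lesssim Nn^{-3/4}$ if $n\ge N^5$.

For $N^3\le n\le N^5$ and large $N$, the logarithmic term is given by (iii), after increasing $n$ by a constant factor if necessary. For bounded $N$, it follows from (ii) at $n=N^5$.

Finally, (i) covers $n\le cN^3$. For $cN^3\le n\le N^3$ we have $R(N,n)\ge R(N,N^3)\gtrsim1/N\asymp n^{-1/3}$. □

*Proof of Theorem 3:* (a) Let $\hat y$ be the codebook of $Q_n^*$, and let $\mathcal Y$ be the set of $2e^{K_0}$-balanced codebooks. We claim that there is a $\delta(N)>0$ such that $\Delta(y)\le\delta(N)$ implies $y\in\mathcal Y$.

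Otherwise, take a sequence of densities and unbalanced codebooks with redundancies tending to zero. By (5) and compactness of convex functions, along a subsequence the densities converge almost everywhere to a log-concave density. We may also assume that the codebooks converge in $[-\infty,\infty]^N$. By Fatou's lemma the limit codebook is optimal, so its points are finite and distinct and it is $e^{K_0}$-balanced. The numbers $m_i$ converge by (5), which is a contradiction.

Put $s_n=\int x^2d\mu_n$. The training distortion of $\hat y$ is at most $s_n$. Hence $d_{\hat y}(0)\le2\sqrt{s_n}$ and $D(\hat y)\le1+4s_n$. Similarly, $d_{y^*}(0)\le2$. If $s_n\le4$, integration by parts gives
$$\Delta(\hat y)\le\int g_{\hat y}\,d(\mu-\mu_n)\le4\int(|x|+4)\,|F_n(x)-F(x)|\,dx,$$
where $F_n$ is the empirical distribution function.

By Minkowski's inequality and (5), the right side has fourth moment $O(n^{-2})$. So does $s_n-1$. Thus $\mathbf P\{\hat y\notin\mathcal Y\}\le C(N)/n^2$, and the Cauchy–Schwarz inequality yields
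$$\mathbf E\Delta(\hat y)\le\mathbf E\Phi_n(\mathcal Y)+C(N)/n. \tag{24}$$
For $n\ge N^3$, part (a) follows from (15). For smaller $n$ it follows from $\mathbf ED(\hat y)\le5$.

(b) Constants may now depend on $f$ and $N$. Suppose first that $\psi$ is not affine on the part of some $S_i^*$ lying in the support. Fatou's lemma, applied to (10), gives $|G_i(s)|\ge c|s|$ for small $s$.

Suppose next that $\psi$ is affine on each such part, but the support has a finite endpoint. Then $f$ jumps at this endpoint. For the corresponding extreme cell, the integrand in (10) is bounded away from zero on an interval of length $|s|$. So again $|G_i(s)|\ge c|s|$.

In both cases, (9) and (12) give $\Delta(y)\ge c\|u\|^2$ on the bounded set $\mathcal Y$. Lemma 4 and (24) give the rate $O(1/n)$.

In the remaining case, $\psi$ is finite and affine on every cell, and the upper bound is (a). The integrand in (11) vanishes except within $|s|$ of a threshold, where $W=O(|s|)$. So the shift $y^{(n)}$ of $y^*$ by $n^{-1/4}$ satisfies $\Delta(y^{(n)})=O(n^{-3/4})$.

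The functions $n^{1/4}g_{y^{(n)}}$ converge in $L^2(\mu)$ to the function equal to $2(y_i^*-x)$ on $S_i^*$, whose variance is $4D^*$. By the central limit theorem, there is a $p>0$ such that, for large $n$,
$$\mathbf P\Big\{\int g_{\hat y}\,d\mu_n\le-n^{-3/4}\Big\}\ge\mathbf P\Big\{\int g_{y^{(n)}}\,d\mu_n\le-n^{-3/4}\Big\}\ge p.$$

Let $\mathcal Y_\epsilon=\{y:\Delta(y)\le\epsilon n^{-3/4}\}$, which is contained in $\mathcal Y$ for large $n$. By Theorem 2, $\|u\|\le C\epsilon^{1/3}n^{-1/4}$ on this set. Lemma 4 then gives $\mathbf E\Phi_n(\mathcal Y_\epsilon)\le C\epsilon^{1/3}n^{-3/4}$.

If $\hat y\in\mathcal Y_\epsilon$ and $\int g_{\hat y}\,d\mu_n\le-n^{-3/4}$, then $\Phi_n(\mathcal Y_\epsilon)\ge n^{-3/4}$. By Markov's inequality, this has probability at most $p/2$ when $\epsilon$ is small. Hence $\Delta(\hat y)>\epsilon n^{-3/4}$ with probability at least $p/2$, which completes the proof. □
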